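# Exact Greedy Set Cover For Very Large Datasets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy algorithm is the standard way to solve Set Cover, but its memory accesses are so irregular that work on disk-resident data has replaced it with approximations. We ask what the algorithm itself costs. For an instance of total size $N$ and disk blocks of $B$ words, we compute the exact greedy solution, with set costs and a prescribed tie-breaking order, deterministically in $\tilde O(N/\sqrt B)$ I/Os. A constant number of memory blocks and $O(N\sqrt B)$ words of disk suffice.

Our algorithm also handles unit-cost instances in which the tie-breaking order for each gain is revealed only when that gain is reached. In this setting we prove that $\tilde\Omega(N/\sqrt B)$ I/Os are necessary, unconditionally, even if memory holds polylogarithmically many words per item. When ties may be broken freely, our evidence of optimality is conditional. A better exponent of $B$ would beat both standard disk simulations of arbitrary PRAM programs, in the range where their costs coincide. Time $N^{3/2-\varepsilon}$ on tapes would give a subquadratic randomized simulation of random-access machines by Turing machines.

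**Keywords:** set cover, greedy algorithm, external memory, lower bounds

## 1. INTRODUCTION

Set Cover asks for a small number of sets, from a given collection, that together contain all $n$ items of a universe. It is usually solved greedily, by repeatedly taking the set that contributes the most new items. The resulting sequence of picks answers several questions at once:

- The whole sequence is a cover within a factor $1+\ln n$ of optimal, and this extends to sets with costs [10, 18].
- For every $k$, the first $k$ picks give a $(1-1/e)$-approximation to Max $k$-Coverage [22].
- As an ordering, it is a 4-approximation to Min-Sum Set Cover [14].
- On the closed neighborhoods of a graph, it is the greedy dominating set.

Cormode, Karloff and Wirth [12] found that the natural implementations of greedy become impractical on disk. Their Disk-Friendly Greedy (DFG) accepts any set whose contribution is within a factor $p$ of the best. For fixed $p$, with the covered items held in memory, it moves only as much data as a constant number of scans.

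DFG matched greedy in their experiments, but it need not do so on every input. Take two disjoint sets of size $2^t+1$. Precede them by disjoint decoys $G_t,\dots,G_1$, where $G_i$ has $2^{i-1}$ items from each of the two. Greedy picks two sets, while DFG with $p=2$ picks all $t=\Theta(\log n)$ decoys.

Two questions therefore remain. Can greedy itself take advantage of disk blocks? And is it necessary to give up greedy in order to approach the cost of a scan?

**Our Contributions.** Let $N$ be the total size of the sets and $B$ the block size. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors.

- We compute the exact greedy sequence in $\tilde O(N/\sqrt B)$ I/Os (Theorem 1). The bound is $O(N/\sqrt B)$ when memory holds $N^{\Omega(1)}$ blocks. Neither the sets nor the items need fit in memory.
- We prove a matching lower bound, up to polylogarithmic factors, for *online ties*, where the tie-breaking orders are revealed one gain at a time (Theorem 2). The bound allows randomization, arbitrary encodings on disk, and far more memory than DFG needs.
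- We show that greedy, under *any* tie-breaking, simulates $D$ steps of a $q$-processor PRAM with $qD^2$ words of memory on an instance of size $\tilde O(qD^2)$ (Theorem 3). Improving our exponent would thus speed up arbitrary programs (Corollaries 1 and 2).

**Outline of the paper.** Section 2 fixes the model. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 treats related problems and tapes, and Section 6 concludes.

### 1.1 Prior work

Two exact implementations are studied in [12]. One uses an inverted index and may pay a random access per incidence. The other makes repeated passes, of which $O(\sqrt n)$ suffice when the covered items fit in memory. We know of no earlier exact algorithm that saves a power of $B$ in the worst case for all block sizes. Blelloch, Simhadri and Tangwongsan [5] obtain essentially the greedy approximation ratio at the cost of sorting, again by relaxing the greedy choice. Streaming lower bounds [3, 8] concern approximation with a read-only input, and do not apply to algorithms that rewrite the disk.

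Greedy Set Cover is P-complete [6]. This says little about I/O, since a topologically ordered circuit can be evaluated at the cost of sorting by *time-forward processing* [2, 9], a technique we also use. Balancing random accesses against repeated scanning gave a $\sqrt B$ saving for breadth-first search [20]. Dhulipala, Giliberti and Li [13] recently brought undirected breadth-first search down to $\tilde O(N/B)$. Theorem 2 rules out such an improvement for greedy with online ties.

Our reduction is similar in spirit to Heath's simulation of PRAMs by cyclic circuits [16], but the mechanism differs. It borrows hashed memory from PRAM emulation [21] and a hierarchy of time intervals from oblivious RAM [15]. The counting in Theorem 2 combines the idea of cell sampling [23] with a moment argument familiar from direct product theorems [17].

## 2. TECHNICAL BACKGROUND

### 2.1 The greedy algorithm

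The input lists nonempty sets $S_1,\dots,S_m$ with costs $c_i>0$, whose union has $n$ items. Let $T_j=\{i:j\in S_i\}$, so that $N=\sum_i|S_i|=\sum_j|T_j|$. Write $C$ for the items covered so far, and call $r_i=|S_i\setminus C|$ the *gain* of $S_i$. While some gain is positive, greedy picks a set minimizing $c_i/r_i$.

### 2.2 Memory and disk

We use the I/O model [1]. Memory holds $M$ words, one I/O moves a block of $B\le N$ words, and computation in memory is free. A word has $w=\Theta(\log N)$ bits and holds an index, a cost or a disk address. We assume that $M/B$ exceeds a suitable constant, and put $L=\max\{1,\log_{M/B}N\}$.

We use two standard deterministic tools. For $x=O(NB)$, sorting $x$ constant-size records takes $O(1+xL/B)$ I/Os [1]. So does any sequence of $x$ insertions and minimum-deletions on an initially empty priority queue [2, 7]. Both use linear space.

### 2.3 Ties, three ways

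- With **prescribed ties**, the set of smallest index wins.
- With **online ties**, costs are 1 and the computation proceeds in stages $k=N,\dots,1$. At the start of stage $k$ the algorithm gets free access to a ranking $\pi_k$ of the sets. During that stage it must output the picks of gain $k$, breaking ties by $\pi_k$. The output is write-only. This models a tie-breaking rule supplied as a black box, which may depend on the picks of earlier stages.
- With **free ties**, the algorithm may output the cover produced by any execution of greedy.

## 3. A NEW ALGORITHM

### 3.1 Greed on a timetable

We cannot predict which sets greedy will pick, but we can predict when each one could be picked. Create an *event* $(i,k)$ for each $1\le k\le |S_i|$, giving $N$ events in all. Its *time* $t(i,k)$ is $(c_i/k,\,i)$ for prescribed ties and $(-k,\pi_k(i))$ for online ties, compared lexicographically. In both cases $(i,k)$ precedes $(i,k-1)$, and greedy picks the set minimizing $t(i,r_i)$.

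**Lemma 1.** *Process the events in order of time, picking $S_i$ at $(i,k)$ if and only if $r_i=k$. This produces the greedy sequence. Moreover, $r_i\le k$ when $(i,k)$ is reached.*

**Proof.** We have $r_i\le k$ at the first event of $S_i$. If this holds on reaching $(i,k)$, then $r_i\le k-1$ afterwards, whether or not the set is picked. The second claim follows by induction.

It also follows that whenever $r_i>0$, the event $(i,r_i)$ has not yet been completed. So when $S_i$ is picked, every other set $S_{i'}$ of positive gain has $t(i',r_{i'})>t(i,r_i)$. After the last event, all gains are zero. □

When an item $j$ becomes covered, we send a *notice* to the next event of every other set in $T_j$. That event exists, by the proof above. There are at most $N$ notices, and a priority queue delivers them cheaply.

The difficulty is in sending them. A picked set must know its uncovered items and their lists $T_j$. Fetching these on demand takes too many random accesses, and carrying them from event to event moves too much data. We deliver them only at selected events, chosen so that a pick at any other event is large enough to pay for a random access.

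### 3.2 The algorithm

Fix an integer $1\le\tau\le B$. Store each list $T_j$ contiguously on disk, with $c_i$ and $|S_i|$ beside each member $i$. These values determine the next event of $S_i$ after any given time.

Item $j$ has *volume* $\mu_j=\min\{|T_j|,\tau\}$. Its *entry* consists of $j$ and a copy of its list if $|T_j|\le\tau$, and of $j$ and a pointer to its list otherwise. A *parcel* for $S_i$ holds, in order of $j$, the entries of the items of $S_i$ that were uncovered when the parcel was made. Its volume $V$ is the sum of their volumes, and it occupies $O(V)$ words.

Each set also has a *token* of $O(\tau)$ words. The token holds a counter $r$, a buffer for $\tau$ notices, and two pointers into a global append-only file, the *log*. They point to the set's latest parcel and to its latest *chunk* of notices.

Tokens, notices and parcels are sent to events through one priority queue. Each is split into constant-size records, keyed by the event's time, the type of message and the position within it. Initially we send to $(i,|S_i|)$ a token with $r=|S_i|$ and a parcel containing all of $S_i$. A parcel that arrives without a token is discarded. At an event $(i,k)$ that receives a token, we do the following.

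1. **Count.** For each arriving notice, decrement $r$ and put the notice in the buffer. Whenever the buffer fills, move its contents to the log as a chunk, with a pointer to the previous chunk.
2. **Refresh,** if a parcel arrives or $r=k$. Take the latest parcel, reading it from the log if it has not arrived. Collect the notices from the buffer and the chain of chunks, sort them, and delete their items from the parcel. Reset the buffer and the chain.
3. **Pick,** if $r=k$. Output $i$. For each item $j$ of the refreshed parcel, send notices to the other sets in $T_j$.
4. **Forward,** if $0<r<k$. If step 2 made a new parcel, of volume $V$, append it to the log and also send it to $(i,k-g)$, where
$$g=\max\{1,\lfloor V/\tau\rfloor\}.$$
In either case, send the token to $(i,k-1)$.

Since $V\le\tau r$, we have $g\le r<k$, so the event $(i,k-g)$ exists.

**Example.** Let $\tau=10$. Suppose a refresh at $(i,50)$ leaves 40 items of total volume 200. The parcel is sent to $(i,30)$. If $S_i$ is picked before then, it still has at least 31 uncovered items. It has lost at most 9 items, so the pick covers volume at least 110.

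### 3.3 Analyzing the algorithm

**Correctness.** By induction over the events, after step 1 the set $S_i\setminus C$ consists of the items of the latest parcel minus those in the buffer and chain, and $r=r_i$. A pick therefore sends notices for exactly the newly covered items, which maintains this invariant. Lemma 1 now applies.

**Disk accesses.** The choice of $g$ controls both kinds of cost.

**Lemma 2.** *The parcels sent have total volume at most $3\tau N$.*

**Proof.** The initial parcel of $S_i$ has volume at most $\tau|S_i|$. Every later one has $V<\tau(g+1)\le2\tau g$, and the values of $g$ for $S_i$ sum to at most $|S_i|$. □

**Lemma 3.** *At most $N/(2\tau)$ parcels are read from the log.*

**Proof.** Such a read happens only when $S_i$ is picked at an event $(i,k)$ before its parcel arrives. Suppose the parcel was made at $(i,k')$, with $r'\le k'-1$ items and volume $V$. Then $k\ge k'-g+1$, so the number of its items covered since then is
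$$r'-k\le g-2.$$
In particular $g\ge2$, and hence $V\ge g\tau$. Each lost item has volume at most $\tau$, so the pick newly covers volume at least $2\tau$. Every item is newly covered once, and $\sum_j\mu_j\le N$. □

**Theorem 1.** *For every integer $1\le\tau\le B$, the greedy sequence with prescribed or online ties can be computed deterministically in $O(N/\tau+\tau NL/B)$ I/Os and $O(\tau N)$ words of disk. Taking $\tau=\lceil\sqrt{B/L}\,\rceil$ gives*
$$O\!\left(N\sqrt{L/B}+NL/B\right)=\tilde O(N/\sqrt B)\ \text{ I/Os}.$$

**Proof.** A constant number of sorts builds the lists $T_j$. One scan of them generates the initial parcels, since a list that must be copied fits in memory.

The queue handles $O(\tau N)$ records for tokens, at most $N$ for notices, and $O(\tau N)$ for parcels by Lemma 2. The log receives $O(\tau N)$ words, written sequentially. A refresh involving $x$ words is done in memory if $x\le B$, and costs $O(xL/B)$ otherwise. Each parcel and notice is consumed by at most one refresh. All of this costs $O(\tau NL/B)$.

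It remains to count random reads. There are at most $N/\tau$ chunks, at most $N/\tau$ lists longer than $\tau$, and at most $N/(2\tau)$ parcels read from the log. Each is read at most once, at a cost of $O(1+\text{length}/B)$, and their total length is $O(\tau N)$.

With online ties, the exact time of an event in a later stage $k$ is not yet known. We give its records the provisional time $(-k,0)$. At the start of stage $k$ we extract them and reinsert them with their true times. This at most doubles the number of queue operations. □

## 4. LOWER BOUNDS

All instances in this section have unit costs. The idea is to store a $K\times K$ table in about $K$ sets of size about $K$, so that greedy can make $K$ adaptive lookups into it. For $K=\sqrt B$, an instance holds about $N/B$ such tables, and greedy makes about $N/\sqrt B$ lookups.

### 4.1 Greedy as a computer

A *bank* stores a table $A:[f]\times[K]\times[K]\to\{0,1\}$. An *operation* names a page $v$, a row $x$ and a column $y$. It returns $A[v,x,y]$ and the number of earlier operations on that bank that named row $x$, on any page. The pages will let the tables be much larger than the universe.

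A *bank program* has $Q$ banks and $U$ rounds. In each round, every bank performs exactly one operation. Before each round, and after the last, comes a layered *segment* of a Boolean circuit. It may use earlier gates and results, and it names the next operations. A run is *legal* if no row or column of a bank is named more than $J$ times.

Gates are NORs of fan-in and fan-out at most two, and none is isolated. A NOR without inputs is the constant 1. We also allow *coins*, which are gates without inputs whose values come from outside. An *output gate* has one input and feeds nothing. Let $\lambda\ge2$ be an upper bound on $J$, on $\log(fK)$, on the depth of each segment, and on its size divided by $Q$.

**Lemma 4.** *Every bank program has a Set Cover instance with*
$$QK^2\le n\le Q(K+U)^2\lambda^{O(1)},\qquad N\le(f+1)n,$$
*in which each gate is a set with a designated gain. This gain is common to a layer and decreases from layer to layer. In every execution of greedy, as long as the simulated run is legal:*

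1. *a gate is picked with its designated gain if and only if its value is 1;*
2. *a coin has value 1 if and only if it wins a tie against one specified set;*
3. *an output gate is in the final cover if and only if its value is 1.*

*The numbers $n,N$ and the designated gains do not depend on the tables. From lists of the wires and table entries, the instance can be written in $\tilde O(N/B)$ I/Os, or in $\tilde O(N)$ steps of a multitape Turing machine.*

### 4.2 The construction

**Gates.** A gate shares two items with each gate that it feeds or is fed by. Two further kinds of wire appear below, and a gate will have between 2 and 84 wire items in all. It shares all its other items with a set called its *blocker*. Private items bring the blocker's size to one less than the gate's, or to the same size for a coin. Once either set is picked, the other has gain at most 84.

**Slots and cells.** A bank has a *row slot* $(x,j)$ and a *column slot* $(y,j)$ for all $x,y\in[K]$ and $j\in[J]$. Each slot has some sets, called *cells*, which come in *twin* pairs with superscripts 0 and 1. A column slot has one pair $Y^0_{y,j},Y^1_{y,j}$. A row slot has a pair $X^0_{v,x,j},X^1_{v,x,j}$ for each page $v$.

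For each row slot $(x,j)$, column slot $(y,j')$ and $a\in\{0,1\}$, create four items. They belong to $Y^a_{y,j'}$ and, for every $v$, to $X^{a\oplus A[v,x,y]}_{v,x,j}$.

Give each cell a codeword of length $d=O(\lambda)$, and reserve one further *null* codeword. Twins must have complementary codewords, and distinct codewords must differ in at least 100 places. To achieve this, name each pair by a string starting with 0, complement it for the second twin, and repeat every bit 100 times.

**Probes.** A *probe* addresses a codeword, and either succeeds or fails. An operation $(v,x,y)$ is carried out by $p=2J+2$ probes:

- The first $J$ address $Y^0_{y,1},Y^0_{y,2},\dots$ until one succeeds, say at $j'$. The rest of these are null.
- The next $J$ do the same with $X^0_{v,x,1},X^0_{v,x,2},\dots$, succeeding at some $j$.
- The last two address $X^1_{v,x,j}$ and then $Y^1_{y,j'}$.

The operation returns the count $j-1$. It returns the bit 0 exactly when the probe of $X^1_{v,x,j}$ succeeds. Outcomes of null probes are ignored.

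We add circuitry to perform this control. There is then a segment before each probe and one after the last, each of size $Q\lambda^{O(1)}$ and depth $\delta=\lambda^{O(1)}$. All banks probe in lockstep. Number the probes $s=0,\dots,pU-1$. Let $e_s$ be 0 for the first $J$ probes of an operation, 1 for the next $J$, and 2 and 3 for the last two.

**Helpers.** Put $\sigma=d+2\delta+100$. Each probe of each bank has the following *helper* sets.

- There is a *driver* $(i,b)$ for each $i\in[d]$ and $b\in\{0,1\}$. For each slot it has one item, which belongs to those cells of the slot whose $i$th codeword bit differs from $b$. It also shares 40 items with a gate of the preceding segment. That gate has value 1 exactly when the $i$th bit of the addressed codeword differs from $b$.
- There are $\sigma-d-4$ *clocks*. For each slot and each $a$, a clock has one item, which belongs to the slot's cells with superscript $a$.
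- There is one *reader*, built like a clock but with four items in place of each one. It also shares two items with a *test gate*. The probe succeeds if the test gate is picked before its blocker, and the test gate feeds this outcome to the circuit.

Every cell thus shares exactly $\sigma$ items with the helpers of each probe.

**Sizes.** For $0\le s\le pU$, write $u=\lfloor s/p\rfloor$ and $h_s=H-\sigma s-4u$. Choose $H$ so that $h_{pU}=16KJ+200$. The sizes are as follows, with $s=pU$ used for the final segment.

| Set | Size |
|---|---|
| cell with superscript $a$ | $H+4-4a$ |
| gate in layer $i\in[\delta]$ before probe $s$ | $h_s+20+2(\delta-i)$ |
| driver of probe $s$ | $h_s+2u+13$ |
| reader of probe $s$ | $h_s+16u+4e_s-1$ |
| test gate of probe $s$ | $h_s-2$ |
| clock of probe $s$ | $h_s+4u-27$ |

A gate's designated gain is its size. A helper has at most $16KJ+40$ items so far, and is padded with private items. A cell has $4KJ+\sigma pU\le H$ items so far. It is padded with items common to the cells having its slot and superscript. Consequently, **every twin pair partitions the items of its slot.**

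### 4.3 Analyzing the construction

**Proof of Lemma 4.** Every set has size at most $H+\sigma\le(K+U)\lambda^{O(1)}$. The gates, blockers, helpers and one twin pair per slot cover the universe, and there are $Q(K+U)\lambda^{O(1)}$ of them. There are at least $QK^2$ table items, and every item lies in at most $f+1$ sets. This gives the size bounds. The incidences can be listed by nested loops and a constant number of sorts.

We show by induction on $s$ that greedy reaches a state in which it has picked exactly the following sets:

- the gate or its blocker, according to the gate's value, for every gate earlier than the segment before probe $s$;
- all helpers of probes before $s$;
- in each bank, the four cells $Y^0_{y,j'},X^0_{v,x,j},X^1_{v,x,j},Y^1_{y,j'}$ of each finished operation, and the $e\le3$ of these already addressed by the current operation.

Here $(y,j')$ and $(x,j)$ are the first slots of their column and row not used by an earlier operation. They exist because the run is legal. We have $e=e_s$, except in a null probe, where $e=e_s+1$.

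*Current gains.* Call a set's gain minus $h_s$ its *height*. A finished operation has covered all the items of its two slots. It has therefore taken 2 items from each later driver, 4 from each later clock, 16 from each later reader, and 4 from each cell of a slot it did not use. The current operation has taken at most 2 items from each later driver, $e$ from each later clock, and $4e$ from each later reader.

Thus every cell has height at most 4, and every helper of probe $s$ has height at most 13. A helper of a probe $s'>s$ has height at most $13-(\sigma-16)(s'-s)<-40$. Gates and blockers that come after probe $s$ also have height below $-40$, as do the remains of earlier gates and blockers.

*The segment.* Its blockers start at height at least 19, so it is processed first. Consider its layers in order. Sets belonging to different gates of a layer are disjoint. A NOR gate with no input of value 1 has its full size, and is picked ahead of its blocker. Otherwise it has lost at least two items, and its blocker is picked. A coin is tied with its blocker. The next layer is two lower, so it waits for these picks.

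*The probe.* The sets now competing in different banks are disjoint, so we may consider one bank. Its drivers that agree with the address have height at least 11. The other drivers and the clocks have heights between $-30$ and $-27$. The test gate is at $-2$ and its blocker at $-3$. The reader is at $-1$, or at $-5$ in a null probe.

The agreeing drivers are disjoint and are picked first. They miss the addressed cell. They contain at least 100 items of every other cell, beyond those counted above, so all other cells now have height at most $-96$. For the addressed cell there are four cases.

- If its slot was used by an earlier operation, it has no uncovered items.
- If it has superscript 0 and its slot is unused, its height is 4 or 0.
- If it is $X^1_{v,x,j}$, its height is $-4A[v,x,y]$, because of the earlier pick of $Y^0_{y,j'}$.
- If it is $Y^1_{y,j'}$, its height is $-4$.

Suppose the probe is not null. If the addressed cell has height at least 0, it is picked next. The reader falls to $-5$, the test gate is picked, and the probe succeeds. Otherwise the reader is picked next. The test gate falls to $-4$, its blocker is picked, and the probe fails.

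In every case, including a null probe, the reader and any nonempty addressed cell keep height at least $-11$ until picked. So they, and one of the test gate and its blocker, are picked before the remaining helpers. Those helpers are disjoint and now have height at least $-31$, while everything else is below $-40$. They are picked next.

This completes the induction, and the four cases show that every operation returns the correct answer. Finally, if an output gate has value 0, its input gate and its blocker cover it entirely, so it is never picked. □

### 4.4 Online ties

**Theorem 2.** *Fix $\gamma\ge0$. For all sufficiently large $\nu$ and all $B\le\nu$, there is a distribution on unit-cost instances and online rankings, with $\nu\le n\le N=\tilde O(\nu)$, for which the following holds. Every randomized algorithm with $M\le n\log^\gamma N$ that is correct with probability at least $2/3$ makes at least $\nu/\sqrt B=\tilde\Omega(N/\sqrt B)$ I/Os with probability at least $1/2$.*

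**Proof.** *The instance.* Let $\ell=\lceil\log_2\nu\rceil$, and let $K$ be the least power of two that is at least $\sqrt B$. Put $U=K$, $Q=\ell^2\lceil\nu/B\rceil$ and $J=4\ell$. Let $f$ be a power of two of order $\ell^\kappa$, for a constant $\kappa$ chosen below.

Fill the tables with independent fair bits. In each round, fresh coins name all $Q$ operations, and the returned bits are copied to output gates. The coins of a round lie in one layer, after the output gates of the previous round. Apply Lemma 4. The rankings are fixed, except that an independent fair bit decides whether each coin is swapped with its blocker.

Here $\lambda=O(\ell)$, so $n\le QK^2\ell^{O(1)}$ with an exponent independent of $\kappa$. Also $N=\tilde O(\nu)$ and $w=O(\ell)$. Put $z=fK^2/2$, and choose $\kappa$ so that
$$Mw\le Qz/100\qquad\text{and}\qquad(B+1)w\le z.$$
A given row or column is named more than $J$ times with probability at most $1/J!$. Hence the run is legal with probability $1-o(1)$.

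The *period* of a round consists of the stages from the gain of its coins down to the gain of its output gates. The periods are disjoint. The algorithm's output during a period determines a guess for the $Q$ bits looked up in that round. Put $t=\lfloor Q/(100(w+1))\rfloor$. Call a period *cheap* if its guess is right and it uses at most $t$ I/Os.

*A period is rarely cheap.* Fix the algorithm's random bits and the coins of earlier rounds. The memory and disk at the start of the period now depend only on the tables $\mathbf A$. The tuple $\alpha$ of positions looked up in the round is uniform and independent of $\mathbf A$.

A memory state and $t$ (address, block) pairs define a *predictor* $\Phi$. Given $\alpha$, it simulates the period for up to $t$ I/Os, with all other blocks initially zero, and returns the resulting guess. It returns a default guess if the period does not finish. There are at most $2^a$ predictors, where $a=(M+t(B+1))w$. Let $\varepsilon_\Phi(\mathbf A)$ be the fraction of tuples on which $\Phi$ is right.

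For fixed $\mathbf A$, group the tuples that make the period cheap by the sequence of addresses accessed, padded to length $t$. There are at most $2^{wt}$ groups, and a single predictor is right on all of a group. Therefore
$$\Pr[\text{cheap}]\le2^{wt}\,\mathbb E\max_\Phi\varepsilon_\Phi(\mathbf A).$$

For fixed $\Phi$, the moment $\mathbb E\,\varepsilon_\Phi^z$ is the probability that $\Phi$ is right on $z$ independent tuples. If these tuples contain $R$ distinct table positions, the conditional probability is at most $2^{-R}$. Each of the $zQ$ positions drawn is new with conditional probability at least $1/2$, since a table has $2z$ entries. So $\mathbb E\,\varepsilon_\Phi^z\le(3/4)^{zQ}$. By Jensen's inequality,
$$\mathbb E\max_\Phi\varepsilon_\Phi\le\Big(\sum_\Phi\mathbb E\,\varepsilon_\Phi^z\Big)^{1/z}\le2^{a/z}(3/4)^Q.$$
Since $a/z\le Q/100+t$, we obtain
$$\Pr[\text{cheap}]\le2^{Q/50}(3/4)^Q\le2^{-Q/3}.$$

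*Conclusion.* As $K2^{-Q/3}=o(1)$, with probability at least $2/3-o(1)$ the run is legal, the algorithm is correct, and no period is cheap. The algorithm then makes at least $K(t+1)\ge KQ/(100(w+1))\ge\nu/\sqrt B$ I/Os. □

### 4.5 Free ties

We now replace the coins by an arbitrary computation. Fix an exclusive-read, exclusive-write PRAM program with logarithmic word size, the usual arithmetic instructions, and a constant number of registers per processor. We may assume that in each step every processor reads one address and writes a value back to it, and that these addresses are distinct. The initial memory is a list of (address, value) pairs, and other addresses hold zero.

**Theorem 3.** *Consider $D$ steps of this program on $q$ processors, with at most $\nu=fqD^2$ initial pairs. A randomized reduction builds a unit-cost instance with $N=\tilde O(\nu)$ and $n\le qD^2\log^{O(1)}\nu$, where the exponent does not depend on $f$. With probability at least $1-\nu^{-2}$, every greedy cover of the instance determines all the writes made by the program. The reduction and the decoding take $\tilde O(1+\nu/B)$ I/Os, or $\tilde O(\nu)$ steps of a multitape Turing machine.*

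**Proof.** We may assume that $f,q,D$ are powers of two. Let $\ell=\log_2\nu$. We construct a bank program without coins. The main obstacle is legality, since the PRAM may use one address many times.

*Spreading repeated accesses.* Build a complete binary tree whose leaves are the $D$ steps. Keep a dictionary with keys $(a,I)$, where $a$ is an address and $I$ is a node. The key is *marked* once $a$ has been accessed at a step below $I$. A leaf key also stores the value written at that step.

To access $a$ at step $t$, walk up from leaf $t$, marking keys, until reaching a node $I$ that was already marked. The previous access to $a$ lies below the left child of $I$. Descend from that child, going right whenever the right child is marked, and read the value at the leaf. If the upward walk finds no marked node, this is the first access to $a$, and we look it up in the initial memory. Finally, store the new value at leaf $t$.

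For a fixed $a$, each node is marked once. It stops at most one walk, since afterwards both its children are marked. A key is therefore touched by at most one descent per ancestor, and $O(\ell)$ times in all. Each address is looked up in the initial memory at most once. The computation has become $O(D\ell)$ *batches*, each of at most $q$ requests for distinct keys or addresses.

*Hashing.* Let $b$ be a sufficiently large constant multiple of $\ell$. Using random polynomials over a binary field, hash $b$-wise independently each key to some $(\beta,x)\in[q]\times[D]$, and each address to some $(\beta,v,x,y)\in[q]\times[f]\times[D]^2$. Consider the numbers of:

- requests in one batch with a given $\beta$;
- keys ever used with a given $(\beta,x)$;
- initial pairs with a given $(\beta,v,x,y)$;
- addresses looked up with a given $(\beta,x)$, or with a given $(\beta,y)$.

The batches do not depend on the hash functions, and each count has mean $\mu=O(\ell)$. A count therefore reaches $b$ with probability at most $\mu^b/b!\le2^{-b}$. With probability at least $1-\nu^{-2}$, all counts are below $b$. Assume that this holds.

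*Storage.* Put $K=2D$. In round $u$, a bank with nothing to do performs an *idle* operation, on row and column $D+1+(u\bmod D)$. For each $\beta$ we use two groups of $O(b\ell)$ banks.

The first group stores at position $(v,x,y)$ the list of initial pairs hashed there, one bit per bank. A lookup takes one round.

The second group stores at row $x$ the list of dictionary entries hashed to $(\beta,x)$, again one bit per bank. This bit is the parity of the number of operations that have named row $x$, and the all-zero string is the empty list. To serve a request, first name row $x$, which reveals the bit and flips it. In the next round, name $x$ again if the bit should keep its old value, and otherwise idle. These banks always use the idle column.

*Routing.* Add $b$ dummy requests for each $\beta$ to a batch. Sort by $\beta$ with Batcher's network [4], placing real requests before dummies. Keep the first $b$ requests for each $\beta$, which are recognized by comparison with the record $b$ places earlier. A second sort moves these to fixed positions. Serve them in $2b$ rounds, and return the answers by retracing the comparator settings. Attach an output gate to each bit of each write of the PRAM.

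*Size.* We have $Q=O(q\ell^2)$ and $U=O(D\ell^2)$. Each row and column is named $O(\ell^2)$ times, so the run is legal with $J=O(\ell^2)$. The segments have size $q\ell^{O(1)}$ and depth $\ell^{O(1)}$. They consist of sorting networks and copies of fixed word circuits, so their wires can be listed within the stated bounds. Lemma 4 gives the instance, and sorting its cover recovers the output gates. □

There are two standard ways to run a PRAM program on disk. One pays for each access separately, and the other sorts the memory at every step [9]. With $qD^2$ words of PRAM memory and $B=D^2$, both give $\tilde O(qD)$ I/Os.

**Corollary 1.** *Suppose that, for some $0<\varepsilon\le1/2$, greedy with free ties can be computed in $\tilde O(N/B^{1/2+\varepsilon})$ I/Os with $M=O(B)$. Then every program as in Theorem 3, with $f=1$, can be simulated with high probability in $\tilde O(qD^{1-2\varepsilon})$ I/Os, for $B=D^2$ and $M=O(B)$. If the algorithm instead needs $M=n\log^\gamma N$, the same bound holds for a suitable polylogarithmic $f$, with $M=o(\nu)$.*

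**Proof.** The reduction costs $\tilde O(q)$ I/Os, and solving its instance costs $\tilde O(qD^2/D^{1+2\varepsilon})$. In the second case, choose $f$ so that $n\log^\gamma N=o(fqD^2)$. □

## 5. EXTENSIONS

**Other covering problems.** Theorem 1 outputs the picks in order. It therefore gives the exact greedy solutions to Max $k$-Coverage for all $k$, to partial cover, and to Min-Sum Set Cover. On a graph with $V$ vertices and $E$ edges, it finds the greedy dominating set in $\tilde O((V+E)/\sqrt B)$ I/Os.

**Greedy on tapes.** Without any random access, a unit-cost greedy cover with free ties can be found in expected time $\tilde O(N^{3/2})$. The gains of the picks sum to $n$, so they take at most $\sqrt{2n}$ distinct values. For each value we need a maximal family of sets of that gain with disjoint uncovered parts. Luby's algorithm [19] finds one in $O(\log N)$ expected rounds of sorting.

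A better exponent would improve the quadratic simulation of random-access machines that goes back to Cook and Reckhow [11].

**Corollary 2.** *Suppose a bounded-error multitape Turing machine computes unit-cost greedy with free ties in time $O(N^{3/2-\varepsilon})$, where $0<\varepsilon\le1/2$. Then every word-RAM program with $O(\log T)$-bit words, running for $T$ steps on at most $T$ input words, can be simulated by such a machine in time $\tilde O(T^{2-\varepsilon})$.*

**Proof.** Keep the RAM's memory as a list of $O(T)$ pairs. Take $q=f=1$ and $D=\Theta(\sqrt T)$, with $D^2$ at least the length of the list. Divide the run into $O(\sqrt T)$ epochs of at most $D$ steps, saving the registers to memory between epochs.

For each epoch, apply Theorem 3 and solve the instance $O(\log T)$ times. Take the majority of the decoded lists of writes, and merge it into the memory. An epoch costs $\tilde O(T^{3/2-\varepsilon})$ steps and fails with probability $O(T^{-2})$. □

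## 6. CONCLUDING REMARKS

Exact greedy can exploit disk blocks, saving a factor of about $\sqrt B$ over one access per incidence. With online ties, no algorithm can save substantially more. In that setting, a relaxation such as that of Cormode, Karloff and Wirth is necessary in order to approach the cost of a scan.

For prescribed and free ties, our evidence of optimality remains conditional. Our algorithm also uses a factor $\tau$ more disk space than its input, and we have not measured it in practice. Natural next questions are whether linear space suffices, and whether it is just as hard to find any cover within a constant factor of the greedy cover's size.
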